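# Exponential Lower Bounds for Convexification of the Power Flow Problem over Networks with Many Long Rings

Claude

*Autonomous unpublished manuscript*

**Abstract**— Madani, Lavaei and Baldick showed that a semidefinite program (SDP) with a fixed linear objective solves the power flow problem near the flat voltage profile. They raised the problem of choosing the objective so that the set of recoverable voltages has maximum volume. This paper determines the exponential order of that maximum in the worst case. Fix arbitrarily small positive tolerances on the voltage magnitudes and angles. We prove that if a network has $r$ disjoint pendant lossless rings of PV buses, with equal reactances and a suitable fixed length, then every objective matrix recovers at most a fraction $e^{-\Omega(r)}$ of the resulting voltage box. For tolerances up to 10% and $22.5^\circ$, this gives planar $n$-bus networks on which the best fraction is $e^{-\Theta(n)}$ and covering the box takes $e^{\Theta(n)}$ SDPs, while Newton's method converges from a flat start throughout the box. The main tool is a direct product theorem for SDP certificates, which allows dense and arbitrarily scaled objectives. The ring length and the constants depend on the tolerances and are not explicit.

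## I. INTRODUCTION

The classical power flow (PF) problem asks for a vector $V\in\mathbb C^n$ of bus voltages satisfying
$$\langle VV^*,M_i\rangle=X_i,\qquad i=1,\dots,2n-1. \tag{1}$$
The data $X_i$ are the active powers at PV and PQ buses, the reactive powers at PQ buses, and the squared voltage magnitudes at PV buses and the slack bus. The slack angle is zero. The approach of [1] fixes a Hermitian matrix $M$ and replaces (1) by
$$\min_{W\succeq0}\ \langle W,M\rangle\quad\text{subject to}\quad\langle W,M_i\rangle=X_i,\quad i=1,\dots,2n-1. \tag{2}$$

*Definition 1:* The recoverable region $\mathcal M_V(M)$ consists of the vectors $V$ for which $VV^*$ is the unique solution of (2) when the data are generated by $V$.

### A. Semidefinite Programming Relaxation

It is proved in [1] that $\mathcal M_V(M)$ contains a neighborhood of the all-ones vector $\mathbf 1$ whenever $M\succeq0$ and $\ker M=\mathbb C\mathbf 1$. The method was extended to noisy measurements in [2] and to polynomial systems in [3]. General results on local exactness and on the geometry of exactness regions appear in [4], [5]. If all magnitudes and the flows on a spanning tree are measured, line-by-line angle conditions suffice for recovery [6].

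On the negative side, SDP relaxations of optimal power flow can be inexact for a prescribed cost [7], [8]. Such examples do not limit (2), because here the cost is chosen by the designer. Indeed, any given $V$ is recovered by $M=I-VV^*/|V|^2$.

### B. Maximum-Volume Design Problem

For $0<\eta<1$ and $0<\theta<\pi$, define the box
$$\mathcal B=\{V:\ 1-\eta\le|V_k|\le1+\eta,\ \ |\angle V_k|\le\theta\ \text{ for all }k,\ \ \angle V_{\rm slack}=0\}.$$
Let $\operatorname{vol}(M)$ be the probability that $V\in\mathcal M_V(M)$ when the magnitudes and the free angles are independent and uniform in these intervals. The experiments in [1] sample voltages in this manner, with $\eta=0.1$, and favor the SDP over Newton's method on three test systems.

Maximizing the volume of $\mathcal M_V(M)$ is proposed in [1, Sec. III-B] and left unsolved there. We are not aware of an earlier upper bound on this volume that holds for all objectives on a small-angle box.

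### C. Contributions

We show that $\sup_M\operatorname{vol}(M)$ is exponentially small in the number of pendant rings of a suitable length, when the rings are lossless and have equal reactances and only PV buses. The rest of the network may be meshed and lossy, and may contain PQ buses. For $\eta\le0.1$ and $\theta\le\pi/8$, we give a family on which the exponential order is sharp and Newton's method never fails. On this family, even a subexponential list of objectives recovers a vanishing fraction of the box.

The proof first shows that no objective recovers a whole box on one long ring. The harder part is to multiply these failures. A dense $M$ couples the rings, so the effective objective on each ring depends on the voltages of all the others. Our direct product theorem shows that such coupling cannot prevent exponential decay.

The bounds concern recovery of the sampled vector by (2). They do not exclude that (2) returns a different PF solution outside the box. They also do not apply to other convex formulations, such as the energy function method of [9].

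### D. Notations

$\mathbb H^n$ is the space of Hermitian matrices, with $\langle A,B\rangle=\operatorname{tr}(A^*B)$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms, and $\mathbf i$ is the imaginary unit. For a random vector, $\operatorname{Cov}\psi=\mathbb E(\psi-\mathbb E\psi)(\psi-\mathbb E\psi)^*$. The Hermitian matrices $E_k$ and $Y_{P;k}$ represent $|V_k|^2$ and the active power at bus $k$. A superscript $\circ$ deletes entry $0$ of a vector, or row and column $0$ of a matrix. For $v\in\mathbb C^d$, we write $\hat v=(1,v)$.

## II. PRELIMINARIES

All networks are connected and have no shunts. Every line has nonnegative resistance and positive reactance. A *strict certificate* for $(V,M)$ is a matrix $F\in M+\operatorname{span}_{\mathbb R}\{M_i\}$ with $F\succeq0$ and $\ker F=\mathbb CV$.

*Lemma 1:* If $V\in\mathcal B$ has a strict certificate, then $V\in\mathcal M_V(M)$. Conversely, almost every $V\in\mathcal B\cap\mathcal M_V(M)$ has one.

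*Proof:* On the feasible set of (2), the objective differs from $\langle W,F\rangle$ by a constant. Hence every minimizer is a multiple of $VV^*$, and the slack magnitude fixes the multiple.

For the converse, [1, Theorem 1] states that a strict certificate exists at every interior point of $\mathcal M_V(M)$ where the Jacobian of (1) is nonsingular. The region is semialgebraic, so its boundary is null. The Jacobian determinant is a polynomial that is nonzero at $\mathbf 1$ by [1, Lemma 2], so its zero set is null as well. ∎

*Definition 2:* A *cell* is a lossless network on buses $0,\dots,d$ in which buses $1,\dots,d$ induce a connected graph. Bus $0$ is its root. Let $\mathcal A\subset\mathbb H^{d+1}$ be the real span of all its matrices $E_k$ and $Y_{P;k}$. A voltage vector of the cell is *regular* if $\operatorname{Re}(\overline V_jV_k)>0$ on every line.

*Lemma 2:* Let $\hat v$ be regular. For each $y\in\mathbb C^d$ there is a matrix $\Lambda\in\mathcal A$ with $(\Lambda\hat v)^\circ=-y$, unique up to a multiple of $E_0$. The map $\Gamma_v(y):=\Lambda^\circ$ is real-linear in $y$ and real-analytic in $v$. Its kernel is $\mathbb Ry_0$, for a unit vector $y_0$ independent of $v$.

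*Proof:* Since $\sum_kY_{P;k}=0$, we may write $\Lambda=\sum_ku_kE_k+\sum_k\lambda_kY_{P;k}$ with $\lambda_0=0$. Put $V=\hat v$, and let $b_{jk}>0$ be the inverse reactances. Then
$$\operatorname{Im}\big(\overline V_j(\Lambda V)_j\big)=\tfrac12\sum_{k\sim j}b_{jk}\operatorname{Re}(\overline V_jV_k)(\lambda_j-\lambda_k).$$
For $j=1,\dots,d$, this is a grounded Laplacian system with positive weights, so it determines $\lambda$. The real parts then determine $u_1,\dots,u_d$.

Next, $\Lambda^\circ=0$ exactly when $u_1=\dots=u_d=0$ and $\lambda_1=\dots=\lambda_d$. This means that $\Lambda\in\operatorname{span}\{E_0,Y_{P;0}\}$. So $y_0$ is column $0$ of $Y_{P;0}$, with entry $0$ deleted and then normalized. ∎

Consequently, for $Q\in\mathbb H^{d+1}$ and regular $V$, exactly one matrix $F(V,Q)\in Q+\mathcal A$ annihilates $V$. Indeed, Lemma 2 handles rows $1,\dots,d$, and the coefficient of $E_0$ handles row $0$ because $V^*FV$ is real. This matrix is linear in $Q$, is unchanged when $V$ is scaled, and satisfies
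$$F(\hat v,Q)^\circ=Q^\circ+\Gamma_v((Q\hat v)^\circ). \tag{3}$$
Since it annihilates $\hat v$, the matrix $F(\hat v,Q)$ is positive semidefinite if and only if (3) is.

*Definition 3:* Let $\Omega\subset\mathbb C^d$ be the closure of a bounded connected open set, with $\hat v$ regular for all $v\in\Omega$. The cell is *obstructed on $\Omega$* if
$$F(\hat v,Q)\succeq0\ \text{ for all }v\in\Omega\quad\Longrightarrow\quad Q\in\mathcal A.$$

## III. MAIN RESULTS

### A. Volume of the Recoverable Region

A *pendant $\ell$-ring* is a chordless cycle of $\ell$ PV buses, joined by lossless lines of equal reactance, in which only one bus has lines to the rest of the network. That bus is its root.

**Theorem 1:** For every $\eta$ and $\theta$, there are an integer $\ell$ and a constant $c>0$ with the following property. In every network having $r$ disjoint pendant $\ell$-rings,
$$\operatorname{vol}(M)\le e^{1-cr}\qquad\text{for all }M\in\mathbb H^n.$$

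With this $\ell$, put $r=\lfloor(n-1)/\ell\rfloor$. Take a path of $n-r(\ell-1)$ buses that starts at the slack bus, and make $r$ of its other buses the roots of pendant $\ell$-rings. Let all lines be lossless with unit reactance, and let all non-slack buses be PV. The resulting network $\mathcal G_n$ is planar and has $n$ buses, each of degree at most four.

**Theorem 2:** Fix $0<\eta\le0.1$ and $0<\theta\le\pi/8$. The following statements hold on $\mathcal G_n$, with implied constants depending on $\eta$ and $\theta$:

i) For every $V\in\mathcal B$, Newton's method in polar coordinates converges quadratically to $V$ from zero angles and the specified magnitudes.

ii) $\sup_M\operatorname{vol}(M)=e^{-\Theta(n)}$. The network Laplacian attains this order.

iii) The least number of recoverable regions needed to cover $\mathcal B$ is $e^{\Theta(n)}$. The same holds for covering any fixed positive fraction of $\mathcal B$.

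All magnitudes are already specified on $\mathcal G_n$. Theorem 2 therefore also applies to the variant with extra magnitude specifications tested in [1, Sec. V].

### B. Obstructed Cells

Theorem 1 rests on two results. The first is the direct product theorem.

**Theorem 3:** Suppose that a cell is obstructed on $\Omega$. Let $\nu$ be a probability measure with a $C^\infty$ density on $\mathbb C^d$ and support $\Omega$. There is an $\varepsilon>0$ with the following property. For every $r$, every $M\in\mathbb H^{rd}$ and every $h\in\mathbb C^{rd}$, the matrix
$$A(v)=M+\bigoplus_{j=1}^r\Gamma_{v_j}(y_j),\qquad y=Mv+h,\quad v=(v_1,\dots,v_r), \tag{4}$$
satisfies $\nu^r\{v:A(v)\succ0\}\le e^{1-\varepsilon r}$.

**Theorem 4:** Let $0<\delta\le0.1$. For every sufficiently large even $\ell$, the lossless ring of $\ell$ buses with equal reactances is obstructed on
$$\Omega_\delta=\{v\in\mathbb C^{\ell-1}:\ |v_k-1|\le3\delta\ \text{ for all }k\}.$$

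### C. Proofs

Three lemmas precede the proof of Theorem 3. Until that proof is complete, $K$ denotes a constant that depends only on the cell and on $\nu$, and may change from line to line.

*Lemma 3:* There are real-analytic functions $C(v)\in\mathbb H^d$ and $x(v)\in\mathbb C^d$, defined near $\Omega$, such that $C\succeq I$ on $\Omega$ and
$$\langle C(v),\Gamma_v(y)\rangle=2\operatorname{Re}x(v)^*y,\qquad\mathbb E_\nu x=0,\qquad\mathbb E_\nu[C+vx^*+xv^*]=0. \tag{5}$$

*Proof:* Consider Hermitian matrix polynomials $C$ in $(\operatorname{Re}v,\operatorname{Im}v)$ that are positive definite on $\Omega$. Each defines a linear functional $Q\mapsto\mathbb E_\nu\langle C(v),F(\hat v,Q)^\circ\rangle$ on $\mathbb H^{d+1}/\mathcal A$. These functionals form a convex set.

If zero is not in this set, separation gives a matrix $Q\notin\mathcal A$ on which all of them are nonnegative. Take $C=p(v)^2uu^*+\tau I$, let $\tau\downarrow0$, and let the polynomial $p$ approximate a bump function. This gives $F(\hat v,Q)^\circ\succeq0$ throughout $\Omega$, contrary to the obstruction.

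Hence some $C$ gives the zero functional. Scale it so that $C\succeq I$, and define $x$ by the first identity in (5). By (3),
$$\langle\mathbb E_\nu C,Q^\circ\rangle+2\operatorname{Re}\mathbb E_\nu\, x^*(Q^\circ v+h)=0$$
for all $Q^\circ\in\mathbb H^d$ and $h\in\mathbb C^d$. The other two identities follow. ∎

Consider the real span of the real and imaginary parts of the entries of $v-\mathbb E_\nu v$ and $x(v)$. Let $\varphi(v)\in\mathbb R^D$ list an $L^2(\nu)$-orthonormal basis of this span. It is bounded and has mean zero. For some complex $d\times D$ matrices $U$ and $Z$,
$$v=\mathbb E_\nu v+U\varphi(v),\qquad x(v)=Z\varphi(v),\qquad C_0:=\mathbb E_\nu C=-UZ^*-ZU^*. \tag{6}$$

From now on, $\varphi=(\varphi_1,\dots,\varphi_r)\in\mathbb R^{Dr}$ with $\varphi_j=\varphi(v_j)$. For a set $S\subset\Omega^r$ of positive measure, let $\mu=\nu^r(\cdot\mid S)$ and $\Sigma=\operatorname{Cov}_\mu\varphi$, and let $s_i$ be the eigenvalues of $\Sigma$. Define $H(S)=-\log\nu^r(S)$ and
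$$\Delta(S)=\mathbb E_\mu|\varphi|^2-Dr-\log\det\Sigma=|\mathbb E_\mu\varphi|^2+\sum_i(s_i-1-\log s_i)\ \ge0.$$

The next proof adapts the decoupling argument of [10] and the Fourier argument of [11].

*Lemma 4:* There is a constant $K_0$, independent of $r$ and $S$, with $\Delta(S)\le K_0H(S)$.

*Proof:* Write $H=H(S)$. For bounded $f$, Jensen's inequality gives
$$\mathbb E_\mu f\le H+\log\mathbb E_{\nu^r}e^f. \tag{7}$$
Hoeffding's lemma gives $\mathbb E_{\nu^r}e^{u^T\varphi}\le e^{K|u|^2}$. Taking $u=\mathbb E_\mu\varphi/(2K)$ in (7) yields $|\mathbb E_\mu\varphi|^2\le KH$.

*Eigenvalues that are not small.* For symmetric $T$ with $\|T\|\le1/K$, we claim that
$$\log\mathbb E_{\nu^r}\exp(\varphi^TT\varphi-\operatorname{tr}T)\le K\|T\|_F^2. \tag{8}$$
By Cauchy–Schwarz, the diagonal and off-diagonal blocks may be treated separately. Hoeffding's lemma handles the diagonal blocks. The off-diagonal part is the average of $4\varphi_J^TT_{J,J^c}\varphi_{J^c}$ over all $J\subset\{1,\dots,r\}$, so by Jensen's inequality we may fix $J$. Apply the sub-Gaussian bound to the two independent vectors in turn, with a standard Gaussian vector $g$ to linearize the square. This gives the bound $\mathbb E\exp(K|T_{J,J^c}^Tg|^2)\le\exp(K'\|T\|_F^2)$, proving (8).

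Now take $T$ to be a small constant times $\Sigma-I$, with the eigenvalues of the latter clipped to $[-1,1]$. Then (7), (8) and the bound on the mean give
$$\sum_i\min\{(s_i-1)^2,|s_i-1|\}\le KH.$$
This bounds the contribution to $\Delta$ of all $s_i\ge1/2$. It also shows that the span $\mathcal U$ of the eigenvectors with $s_i<1/2$ has dimension $k\le KH$.

*Small eigenvalues.* We use the following result [12, Ch. VIII, §3.2]. A smooth compactly supported measure on a connected real-analytic submanifold that lies in no affine hyperplane has Fourier transform $O(|\xi|^{-\gamma})$ for some $\gamma>0$. This applies to the law of $\varphi_1$, because $v\mapsto\varphi(v)$ is an analytic embedding with identity covariance.

Let $\omega$ be the characteristic function of $\varphi_1$. Near zero, $|\omega(\xi)|\le1-|\xi|^2/4$. Also $|\omega(\xi)|<1$ for $\xi\ne0$, since otherwise $|\omega|=1$ at all integer multiples of $\xi$. Hence there is a fixed integer $m$ with
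$$|\omega(\xi)|^m\le(1+|\xi|^2)^{-D}\le\prod_{l=1}^D(1+\xi_l^2)^{-1}.$$

Write the projections of the coordinate vectors onto $\mathcal U$ as $a_iu_i$, with $|u_i|=1$ and $0\le a_i\le1$. Then $\sum a_i^2u_iu_i^T=I_{\mathcal U}$ and $\sum a_i^2=k$. Under this condition, the geometric Brascamp–Lieb inequality [13] states that $\int_{\mathcal U}\prod f_i(u_i^T\xi)^{a_i^2}d\xi\le\prod(\int f_i)^{a_i^2}$ for $f_i\ge0$. Since $1+a^2s^2\ge(1+s^2)^{a^2}$ for $0\le a\le1$, we get
$$\int_{\mathcal U}\prod_{i=1}^{Dr}(1+\xi_i^2)^{-1}\,d\xi\le\pi^k.$$

By Fourier inversion, the projection onto $\mathcal U$ of a sum of $m$ independent copies of $\varphi$ under $\nu^r$ has density at most $1$. If the copies are drawn from $\mu$, the density is at most $e^{mH}$, so the differential entropy is at least $-mH$. A Gaussian maximizes entropy at given covariance, and therefore
$$\sum_{s_i<1/2}\log(1/s_i)\le2mH+k\log(2\pi em)\le KH.\qquad∎$$

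The third lemma passes to a subset on which no affine function owes its second moment to rare events. It is similar in spirit to the outlier removal of [14].

*Lemma 5:* There is a $\kappa>0$, independent of $r$, with the following property. Every $S$ of positive measure has a subset $S'$ with $H(S')\le2H(S)+2$ such that $\mu=\nu^r(\cdot\mid S')$ satisfies
$$\mu\{|f|^2\ge\kappa\,\mathbb E_\mu|f|^2\}\ge1/2 \tag{9}$$
for every vector-valued real-affine function $f$ of $\varphi$.

*Proof:* Put $\Phi=H-\Delta/(2K_0)$, so that $H/2\le\Phi\le H$. Choose $S'\subset S$ with $\Phi(S')$ within $1$ of the infimum over subsets of $S$. The bound on $H(S')$ follows.

Split $S'$ into any two sets $S_1,S_2$ of equal measure. Let $\Sigma,\Sigma_1,\Sigma_2$ be the covariances of $\varphi$ on $S',S_1,S_2$. The inequality $\Phi(S')\le1+\frac12\Phi(S_1)+\frac12\Phi(S_2)$ gives
$$2\log\det\Sigma-\log\det\Sigma_1-\log\det\Sigma_2\le8K_0.$$
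We have $\Sigma_2\preceq2\Sigma-\Sigma_1$. Thus the eigenvalues $\tau_i\in(0,2)$ of $\Sigma^{-1}\Sigma_1$ satisfy $-\sum_i\log(\tau_i(2-\tau_i))\le8K_0$. All terms are nonnegative, so $\Sigma_1\succeq\kappa_0\Sigma$ with $\kappa_0=e^{-8K_0}/2$.

For scalar affine $f$, we have $|\mathbb E_\mu f-\mathbb E(f\mid S_1)|^2\le\operatorname{Var}_\mu f$. Hence
$$\mathbb E_\mu f^2\le3\operatorname{Var}_\mu f+2\,\mathbb E(f\mid S_1)^2\le(3/\kappa_0)\,\mathbb E(f^2\mid S_1).$$
Summing over coordinates extends this to vector-valued $f$. If (9) failed for $\kappa=\kappa_0/3$, then, since $\mu$ has no atoms, we could choose $S_1$ inside $\{|f|^2<\kappa\mathbb E_\mu|f|^2\}$. This contradicts the last display. ∎

**Proof of Theorem 3:** Let $t\in(0,1)$ be a small constant and put $\varepsilon=t^4$. The claim is trivial for $r<1/\varepsilon$. Suppose that $r\ge1/\varepsilon$ and that $S=\{v:A(v)\succ0\}$ has measure at least $e^{-\varepsilon r}$.

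Take $S'$ and $\mu$ from Lemma 5. Unless marked otherwise, expectations and covariances now refer to $\mu$. We have $H(S')\le4t^4r$. Lemma 4 and Cauchy–Schwarz give
$$\Delta(S')\le Kt^4r,\qquad\rho:=\sum_i|\log s_i|\le Kt^2r. \tag{10}$$
Here we used $|\log s|\le K(\sqrt{b}+b)$ for $b=s-1-\log s$. We will also use the fact that, for $0\prec G\preceq G'$ and $X\succeq0$,
$$\det(I+GX)\le\det(I+G'X)\le\frac{\det G'}{\det G}\det(I+GX). \tag{11}$$
The second inequality follows from $\det(I+GX)=\det G\,\det(G^{-1}+X)$.

*Step 1: Normalization.* Write $\Gamma_j=\Gamma_{v_j}(y_j)$ and $\Gamma=\bigoplus_j\Gamma_j$. Given $\Lambda\in\mathcal A$, add $\Lambda^\circ$ to the block $M_{jj}$, and add column $0$ of $\Lambda$, without its entry $0$, to $h_j$. This replaces $\Gamma_j$ by $\Gamma_j-\Lambda^\circ$ and leaves $A(v)$ unchanged. We may therefore assume that $\mathbb E\Gamma=0$, and then $M=\mathbb EA\succ0$.

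Let $Py=y-(\operatorname{Re}y_0^*y)y_0$. By Lemma 2, compactness and (5),
$$K^{-1}|Py|\le\|\Gamma_v(y)\|_F\le K|Py|,\qquad\operatorname{Re}x(v)^*y_0=0\qquad(v\in\Omega). \tag{12}$$
Put $\sigma_j^2=\mathbb E\|\Gamma_j\|_F^2$. If $\sigma_j=0$, the affine function $Py_j$ vanishes identically. The complex-linear map $M_{jj}$ then has range in $\mathbb Ry_0$ and must be zero, contrary to $M\succ0$. So we can define
$$t_j=t/\sigma_j,\qquad G=\bigoplus_jt_jC(v_j),\qquad\Xi=\mathbb E\log\det(I+GA).$$
We will prove that $tr/K\le\Xi\le Kt^{3/2}r$, which is impossible for small $t$.

*Step 2: Lower bound on $\Xi$.* For fixed $\Lambda\in\mathcal A$,
$$\Gamma_j-\Lambda^\circ=\Gamma_{v_j}\big(y_j+(\Lambda\hat v_j)^\circ\big),\qquad\mathbb E\|\Gamma_j-\Lambda^\circ\|_F^2\ge\sigma_j^2.$$
Apply (9) to the affine function $P(y_j+(\Lambda\hat v_j)^\circ)$ and use (12). It follows that $\|\Gamma_j-\Lambda^\circ\|\ge\sigma_j/K$ with probability at least $1/2$. In particular, this holds when $\Lambda^\circ$ is an independent copy $\Gamma_j'$ of $\Gamma_j$.

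Let $\Theta=\bigoplus_jt_jI_d\preceq G$ and $\tilde A=\Theta^{1/2}A\Theta^{1/2}$. For two independent samples,
$$\tilde A-\tilde A'=\bigoplus_jt_j(\Gamma_j-\Gamma_j').$$
This difference lies between $-\tilde A'$ and $\tilde A$. By Weyl's monotonicity theorem, its positive eigenvalues are dominated by eigenvalues of $\tilde A$, and the moduli of its negative ones by eigenvalues of $\tilde A'$. Together with (11), this gives
$$2\Xi\ge\sum_j\mathbb E\log(1+t_j\|\Gamma_j-\Gamma_j'\|)\ge tr/K. \tag{13}$$

*Step 3: The component along $y_0$.* The scale $\sigma_j$ does not directly control this component of $y_j$. Define real vectors $a,b\in\mathbb R^r$ by
$$a_j=2t_j\operatorname{Re}y_0^*(y_j-\mathbb Ey_j),\qquad b_j=2t_j\operatorname{Im}y_0^*y_j.$$
Since $|b_j|\le2t_j|Py_j|$, we have $\mathbb E|b|^2\le Kt^2r$.

Up to constants, $a$ and $b$ are the real and imaginary parts of one complex-linear function of $v$. The real covariance of $v_1$ under $\nu$ is nonsingular, so $\operatorname{Cov}_{\nu^r}a\preceq K\operatorname{Cov}_{\nu^r}b$.

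For any real matrix $N$, apply (11) with $X=N^TN$, with $G\in\{I,\Sigma\}$, and with $G'=\max(\Sigma,I)$ defined spectrally. The result is
$$|\log\det(I+N\Sigma N^T)-\log\det(I+NN^T)|\le\rho.$$
Using this once for $a$ and once for $b$, we obtain
$$\alpha:=\log\det(I+\operatorname{Cov}a)\le2\rho+\log\det(I+K\operatorname{Cov}b)\le Kt^2r.$$

Split $a=a'+a''$ along the eigenspaces of $\operatorname{Cov}a$ with eigenvalues at most $1$ and greater than $1$, respectively. Then
$$\mathbb E|a'|^2\le2\alpha,\qquad\operatorname{rank}\operatorname{Cov}a''\le2\alpha,\qquad\log\det(I+\operatorname{Cov}a'')\le\alpha. \tag{14}$$

*Step 4: A change of variables.* Put
$$L=\mathbb E\log\det(I+GM),\qquad R=\mathbb E\operatorname{tr}(G\Gamma)=2\sum_jt_j\,\mathbb E\operatorname{Re}x(v_j)^*y_j.$$
By (12), $|R|\le Ktr$. We claim that
$$L+R\le Kt^2r. \tag{15}$$

Let $G_0=\bigoplus_jt_jC_0$. The relative entropies of the marginals of $\mu$ with respect to $\nu$ sum to at most $H(S')$. By Pinsker's inequality, $\mathbb EC(v_j)\preceq(1+\tau_j)C_0$ for numbers $\tau_j\ge0$ with $\sum_j\tau_j\le Kt^2r$. Concavity of $G\mapsto\log\det(I+M^{1/2}GM^{1/2})$ and (11) give
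$$L\le\log\det(I+G_0M)+Kt^2r. \tag{16}$$

Define $\psi_j=\varphi_j-2t_jZ^*y_j$. By (6), $\psi=T\varphi+\text{const}$, where
$$T=I-2(I\otimes Z^*)\Theta M(I\otimes U).$$
By Sylvester's identity, $T$ has the same determinant as $I-2M^{1/2}(I\otimes UZ^*)\Theta M^{1/2}$. The Hermitian part of the latter matrix is $I+M^{1/2}G_0M^{1/2}$, again by (6). Since $|\det(X+\mathbf iX')|\ge\det X$ for $X\succ0$ and Hermitian $X'$,
$$2\log\det(I+G_0M)\le2\log|\det T|=\log\det\operatorname{Cov}\psi-\log\det\Sigma. \tag{17}$$

It remains to bound $\operatorname{Cov}\psi$. Let $w=Z^*y_0$. Up to a constant, $\psi=\chi-\zeta$, where
$$\chi_j=\varphi_j-2t_jZ^*Py_j-a_j'w,\qquad\zeta_j=a_j''w.$$
Expand $|\chi|^2$, using $Z\varphi_j=x(v_j)$, (12) and (14). This gives
$$\mathbb E|\chi|^2\le\mathbb E|\varphi|^2-2R+Kt^2r. \tag{18}$$

Let $\Pi$ be the orthogonal projection onto the range of $\operatorname{Cov}\zeta$, which has dimension $k\le2\alpha$. In the next two displays, determinants are taken on the ranges of $I-\Pi$ and $\Pi$. Since $(I-\Pi)\zeta=0$ and $\log s\le s-1$,
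$$\log\det\operatorname{Cov}((I-\Pi)\psi)\le\mathbb E|(I-\Pi)\chi|^2-(Dr-k).$$
Also $\operatorname{Cov}(\Pi\psi)\preceq2(I+\operatorname{Cov}\zeta+\operatorname{Cov}\Pi\chi)$. Concavity of $\log\det$ and (14) give
$$\log\det\operatorname{Cov}(\Pi\psi)\le k\log2+\log\det(I+\operatorname{Cov}\zeta)+\mathbb E|\Pi\chi|^2\le K\alpha+\mathbb E|\Pi\chi|^2.$$
By Fischer's inequality, $\log\det\operatorname{Cov}\psi$ is at most the sum of these two bounds. With (18), we obtain
$$\log\det\operatorname{Cov}\psi-\log\det\Sigma\le\Delta(S')-2R+Kt^2r.$$
Now (10), (16) and (17) prove (15). In particular, $L\le Ktr$.

*Step 5: Upper bound on $\Xi$.* Let $\tilde M=G^{1/2}MG^{1/2}$ and $\tilde\Gamma=G^{1/2}\Gamma G^{1/2}$. By concavity,
$$\log\det(I+\tilde M+\tilde\Gamma)\le\log\det(I+\tilde M)+\operatorname{tr}\tilde\Gamma-\operatorname{tr}\big(\tilde M(I+\tilde M)^{-1}\tilde\Gamma\big).$$
We have $\mathbb E\|\tilde\Gamma\|_F^2\le Kt^2r$. Moreover, $\|\tilde M(I+\tilde M)^{-1}\|_F^2\le\log\det(I+\tilde M)$, because $(s/(1+s))^2\le\log(1+s)$ for $s\ge0$. Taking expectations and using Cauchy–Schwarz,
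$$\Xi\le L+R+\sqrt{L\cdot Kt^2r}\le Kt^{3/2}r.$$
This contradicts (13) once $t$ is small enough in terms of the cell and $\nu$. ∎

The next proof tests certificates against voltages that wind around the ring. Winding is a classical source of multiple PF solutions [15].

**Proof of Theorem 4:** Index the buses by $\mathbb Z_\ell$, and define Hermitian matrices $S_j$ by $V^*S_jV=2\operatorname{Im}(\overline V_jV_{j+1})$. Since $Y_{P;j}$ is a fixed multiple of $S_{j-1}-S_j$,
$$F(V,Q)=Q+\operatorname{diag}(u)+\sum_jg_jS_j,\qquad u,g\in\mathbb R^\ell,\quad\sum_jg_j=0.$$
Write $\overline V_jV_{j+1}=c_j+\mathbf is_j$. The equation $F(V,Q)V=0$ reads
$$g_jc_j-g_{j-1}c_{j-1}=\operatorname{Im}\big(\overline V_j(QV)_j\big), \tag{19}$$
$$u_j|V_j|^2=-\operatorname{Re}\big(\overline V_j(QV)_j\big)-g_js_j-g_{j-1}s_{j-1}. \tag{20}$$

Suppose that the theorem fails for infinitely many even $\ell$. For each of them, some $Q\notin\mathcal A$ has $F(V,Q)\succeq0$ on the set
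$$\mathcal V=\{V:\ |V_j-1|\le\delta\ \text{ for all }j\},$$
because $V\in\mathcal V$ implies $(V/V_0)^\circ\in\Omega_\delta$.

Replace $Q$ by $F(\mathbf 1,Q)$, so that $Q\succeq0$, $Q\mathbf 1=0$ and $Q\ne0$. Both $\mathcal V$ and $\mathcal A$ are invariant under cyclic shifts and complex conjugation. After averaging and scaling, $Q$ is a real symmetric circulant. Its entries $Q_{j,j+k}=m_k$ satisfy $m_0=1$, $|m_k|\le1$ and $\sum_km_k=0$. Its eigenvalues are $\hat m(q)=\sum_km_ke^{\mathbf iqk}\ge0$, for $q\in2\pi\mathbb Z/\ell$. Along a subsequence, $m_k$ tends to a limit $m_k^\infty$ for every fixed $k\in\mathbb Z$.

*Step 1: The multipliers are bounded.* Take $V_0=1$ and $V_k=1+\delta\operatorname{sign}m_k$ for $k\ne0$. Then (19) and $\sum g_j=0$ force $g=0$. By (20), the condition $F_{00}\ge0$ becomes $\sum_{k\ne0}|m_k|\le1/\delta$.

Thus every $V\in\mathcal V$ has $|(QV)_j|\le1.1$, as well as $|V_j|\ge0.9$ and $|s_j|\le0.21$. Since $F\succeq0$ and $|g_j|\le|F_{j,j+1}|$, equation (20) gives
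$$\max_j|g_j|\le\max_jF_{jj}\le1+\frac{1.1}{0.9}+\frac{0.42}{0.81}\max_j|g_j|.$$
Hence $|g_j|\le5$ for all $j$.

*Step 2: Some low frequency has a small eigenvalue.* For a proper arc $J$, take $V=\mathbf 1+\mathbf i\delta\mathbf 1_J$ and sum (19) over $J$. This gives
$$\mathbf 1_J^TQ\mathbf 1_J\le10/\delta. \tag{21}$$
Let $J$ be half of the ring and put $q_a=2\pi a/\ell$. Fourier expansion yields
$$\frac{10}\delta\ge\frac1\ell\sum_{a\text{ odd},\ 0<a<\ell}\frac{\hat m(q_a)}{\sin^2(q_a/2)}\ge\frac2\pi\sum_{a\text{ odd},\ 0<a\le\sqrt\ell}\frac1a\cdot\frac{\hat m(q_a)}{q_a}.$$
Since the harmonic series diverges, we can choose frequencies $q=q(\ell)>0$ with
$$q\to0,\qquad\hat m(q)/q\to0. \tag{22}$$

*Step 3: Winding.* Let $V\in\mathcal V$ have all $c_j=1$, and put $\tilde V_j=e^{\pm\mathbf iqj}V_j$. Using $V^*FV=0$ and $\sum g_j=0$, we find
$$0\le\tilde V^*F\tilde V=\sum_km_k(e^{\pm\mathbf iqk}-1)\sum_j\overline V_jV_{j+k}+2(\cos q-1)\sum_jg_js_j. \tag{23}$$
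By Step 1, the last term is at most $2\ell q^2$ in modulus.

Call a finitely supported sequence $z_j=x_j+\mathbf iy_j$ on $\mathbb Z$ a *pattern* if $|z_j|\le\delta$ and
$$(1+x_j)(1+x_{j+1})+y_jy_{j+1}=1\quad\text{for all }j.$$
Fix a pattern supported on $w$ consecutive integers, and fix $p\in(0,1)$. Mark the buses independently with probability $p$. Set $\xi_i=1$ if bus $i$ is marked and no other bus within distance $w$ is marked, and set $\xi_i=0$ otherwise. Let $V_j=1+\sum_i\xi_iz_{j-i}$. Distinct copies of the pattern are separated by a bus of voltage $1$. So $V\in\mathcal V$ and all $c_j=1$.

This random vector is stationary, and $\mathbb E\,\overline V_0V_k=|\mathbb EV_0|^2+\gamma_k$. For large $\ell$, the covariances $\gamma_k$ do not depend on $\ell$, and they vanish beyond cyclic distance $3w$. Taking expectations in (23) and dividing by $\ell$,
$$0\le|\mathbb EV_0|^2\,\hat m(q)+\sum_{|k|\le3w}m_k(e^{\pm\mathbf iqk}-1)\gamma_k+2q^2.$$

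Divide by $q$, let $\ell\to\infty$, and use (22) with both signs. For the odd sequence $N_k=km_k^\infty$, the result is $\sum_{|k|\le3w}N_k\gamma_k=0$. Next, $\gamma_k=p\sum_j\overline z_jz_{j+k}+O(p^2)$. Dividing by $p$ and letting $p\to0$ shows that every pattern satisfies
$$\sum_{j,k}N_{k-j}\,x_jy_k=0. \tag{24}$$

*Step 4: Two families of patterns.* Let $a>0$ be small. All entries not listed below are zero. For $k\ge3$, take
$$y_{-1}=y_0=y_1=y_k=a,\qquad x_0=-a^2.$$
This is a pattern, and (24) gives $N_k=0$.

Next put $\beta=1-a^2$. For $s\in\{2,-1\}$, take
$$(y_0,\dots,y_4)=(a,\,a,\,0,\,a/s,\,sa),\qquad(1+x_1,\,1+x_2,\,1+x_3)=(\beta,\,1/\beta,\,\beta).$$
These are patterns as well. Since $N_3=0$, equation (24) becomes
$$a^3(s-1)\left[\Big(N_1-\frac{N_2}\beta\Big)-\frac1s\Big(N_2-\frac{N_1}\beta\Big)\right]=0.$$
The two values of $s$ force both inner expressions to vanish. As $\beta^2\ne1$, we get $N_1=N_2=0$.

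Thus $m_k^\infty=0$ for every $k\ne0$. For an arc of fixed size $|J|>10/\delta$, it follows that $\mathbf 1_J^TQ\mathbf 1_J\to|J|$. This contradicts (21). ∎

**Proof of Theorem 1:** Choose $\delta\le0.1$ so that every complex number within $5\delta$ of $1$ meets both tolerances. Take $\ell$ from Theorem 4. Fix a smooth probability measure $\nu$ with support $\Omega_\delta$, and take $\varepsilon$ from Theorem 3.

Consider the following law for the voltages of one ring. The root voltage $V_0$ is uniform on the disc $|V_0-1|\le\delta$, and the other voltages are $V_0v$, where $v\sim\nu$ is independent of $V_0$. This law has a bounded density, and it keeps all voltages within $5\delta$ of $1$. So the sampling law of the ring dominates $p$ times this law, for some $p=p(\eta,\theta)>0$. We may therefore sample $V$ by marking each ring independently with probability $p$, drawing the marked rings from this law and the others from the residual law.

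Condition on the marks and on all voltages except those at the set $\mathcal R$ of non-root buses of marked rings. If $r'$ rings are marked, then $V_{\mathcal R}=Tv$ with $v\sim\nu^{r'}$. Here $T$ is a fixed invertible diagonal matrix of root voltages.

Suppose that $V$ has a strict certificate $F$. The rows of $F-M$ at the non-root buses of a pendant ring are the corresponding rows of an element of that ring's space $\mathcal A$. By Lemma 2, the equation $T^*(FV)_{\mathcal R}=0$ shows that $T^*F_{\mathcal R\mathcal R}T$ is the matrix (4) for the fixed data
$$T^*M_{\mathcal R\mathcal R}T\qquad\text{and}\qquad h=T^*M_{\mathcal R\mathcal R^c}V_{\mathcal R^c}.$$
It is positive definite, because $\ker F=\mathbb CV$ and $V$ does not vanish outside $\mathcal R$.

By Theorem 3, the conditional probability of a strict certificate is at most $e^{1-\varepsilon r'}$. Lemma 1 now gives
$$\operatorname{vol}(M)\le\mathbb E\,e^{1-\varepsilon r'}=e\,(1-p+pe^{-\varepsilon})^r.\qquad∎$$

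**Proof of Theorem 2:** *Part (i).* Orient each ring cyclically. For a line $l$, let $\alpha_l$ be its true angle difference, and let $\beta_l,\beta_l^+$ be the values at two successive iterates. Then $|\alpha_l|\le\pi/4$. Let $w_l\in[0.81,1.21]$ be the product of the magnitudes at its ends.

While all $\cos\beta_l>0$, the Newton step is well defined and makes the linearized flow mismatch a circulation. Hence
$$\beta_l^+-\alpha_l=\rho_l+\frac{J}{w_l\cos\beta_l},\qquad\rho_l=\frac{\sin\alpha_l-\sin\beta_l-(\alpha_l-\beta_l)\cos\beta_l}{\cos\beta_l},$$
where $J$ is zero on the path and constant on each ring. The errors sum to zero around each ring, so
$$\max_l|\beta_l^+-\alpha_l|\le\Big(1+\frac{1.5}{\min_l\cos\beta_l}\Big)\max_l|\rho_l|.$$

After the first step, the error is at most $2.5(\pi/4-\sin(\pi/4))<0.2$. If the current error is $\epsilon\le0.2$, then all $|\beta_l|<1$. The next error is then at most
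$$\tfrac12\tan(1)\,(1+1.5/\cos1)\,\epsilon^2\le3\epsilon^2.$$
This proves quadratic convergence.

*Parts (ii) and (iii).* Theorem 1 gives the upper bound in (ii). A union bound then gives the lower bound in (iii).

For the opposite bounds, regard each ring and each line of the path as a cell. There are at most $n$ cells, and their voltages are regular throughout $\mathcal B$. Given a voltage vector $V^0$ of a cell, the matrix $Q=I-V^0V^{0*}/|V^0|^2$ equals $F(V^0,Q)$. By continuity, $F(V,Q)$ is positive semidefinite with kernel $\mathbb CV$ for all $V$ near $V^0$. By compactness, a number $N=N(\eta,\theta)$ of such matrices suffices for all voltages of a cell allowed by $\mathcal B$.

Each cell's space $\mathcal A$ lies in $\operatorname{span}_{\mathbb R}\{M_i\}$. To see this, extend its active power multipliers as constants over the part of $\mathcal G_n$ attached at each of its buses, and use $\sum_kY_{P;k}=0$ to remove the slack multiplier. Therefore the sum of the cell certificates is a strict certificate for the sum of the cell objectives. Its kernel is $\mathbb CV$ because the network is connected. By Lemma 1, $N^n$ objectives cover $\mathcal B$.

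Finally, apply the same argument to the cell Laplacians at $V^0=\mathbf 1$. It shows that the network Laplacian recovers every $V\in\mathcal B$ with $\max_k|V_k-1|\le\delta'$, for some $\delta'>0$ independent of $n$. This set has probability $e^{-O(n)}$. ∎

## IV. ILLUSTRATIVE EXAMPLES

*Example 1:* For one particular objective, the winding test can be carried out by hand. Let $Q$ be the Laplacian of a ring with unit magnitudes and line angles $\alpha_j=\angle V_{j+1}-\angle V_j$. Equation (19) says that $g_jc_j+s_j$ is a constant $J$, and $\sum g_j=0$ gives $J=\sum\tan\alpha_j/\sum\sec\alpha_j$. For $\tilde V_j=e^{\mathbf iqj}V_j$,
$$\tilde V^*F\tilde V=2(1-\cos q)(1-J^2)\sum_j\sec\alpha_j+2\ell J\sin q.$$
Take $\ell=120$, with bus angles repeating as $-20^\circ,20^\circ,0^\circ$. Then $J>0.032$ and $\sum\sec\alpha_j<1.15\,\ell$. Since $\tan(\pi/120)<0.027$, the expression is negative at $q=-2\pi/\ell$. So the Laplacian does not recover this vector. Theorem 4 shows that, on longer rings, no other objective avoids all such failures.

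*Example 2:* The following analogy shows why Theorem 3 does not follow from a bound for one cell at a time. For even $r$, consider the strict local minima of $(\sum_jv_j)^2$ on $\{-1,1\}^r$ under single sign changes. When all other coordinates are fixed, at most one of the two values of $v_j$ gives such a minimum. Yet these minima are exactly the balanced vectors, which form a fraction $\Theta(r^{-1/2})$ of the cube. The proof of Theorem 3 excludes this behavior by using the positivity of the whole certificate, through its determinant.

## V. CONCLUSIONS

For any fixed tolerances, the recoverable region of (2) is exponentially small on networks with many pendant lossless PV rings of a suitable length, whatever the objective matrix. On the family $\mathcal G_n$, with tolerances up to 10% and $22.5^\circ$, optimal design improves on the Laplacian only in the constant of the exponent, and exponentially many SDPs are needed to match one run of Newton's method. The local guarantee of [1] therefore cannot be upgraded to recovery of a constant fraction of a fixed box on arbitrary networks.

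The ring length comes from a limiting argument and may be very large, so these results do not conflict with the experiments in [1]. Explicit dependence on the tolerances and the case of highly connected meshes remain open.
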